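# A short proof of consistency for Voronoi reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Voronoi reinforcement learning (VRL) algorithm of Fonteneau and Ernst solves a deterministic finite-horizon control problem in a nearest-neighbour model built from observed transitions. Their main theorem says that, for Lipschitz dynamics and rewards, the true return of its output tends to the optimal return as the sample becomes dense. This note proves the theorem in two short paragraphs, with no uniform convergence and no bound on the model error. The Voronoi model is the true system evaluated at displaced states, so continuity carries the limit along each fixed sequence of actions. Each suboptimal sequence is then selected only finitely often. The argument needs only continuity, and it shows that the output is exactly optimal for all sufficiently large samples.

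## 1 Problem statement

The setting is that of [4]. Let $\mathcal X\subset\mathbb R^{d}$ be a bounded state space with norm $\|\cdot\|$, let $\mathcal U$ be a finite nonempty set of actions, and let $T\ge1$ be a finite horizon. The system has dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ and reward function $\rho:\mathcal X\times\mathcal U\to\mathbb R$.

**Definition 1.1 (Return and maximal return)**
For $x_0\in\mathcal X$ and $\mathbf u=(u_0,\dots,u_{T-1})\in\mathcal U^T$, put $x_{t+1}=f(x_t,u_t)$ and

$$J^{\mathbf u}(x_0)=\sum_{t=0}^{T-1}\rho(x_t,u_t),\qquad J^*(x_0)=\max_{\mathbf u\in\mathcal U^T}J^{\mathbf u}(x_0).\tag{1}$$

A sequence attaining the maximum is *optimal*. The task is to find one when $f$ and $\rho$ are seen only through a sample

$$\mathcal F_n=\{(x^l,u^l,r^l,y^l)\}_{l=1}^n,\qquad r^l=\rho(x^l,u^l),\quad y^l=f(x^l,u^l).\tag{2}$$

As in [4], the pairs $(x^l,u^l)$ are distinct and every action occurs in the sample.

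## 2 Model learning–type RL

A model learning method builds functions $\tilde f_n$ and $\tilde\rho_n$ from $\mathcal F_n$ and ranks sequences of actions by the return that these functions predict.

**Definition 2.1 (Approximated return)**
For $x_0\in\mathcal X$ and $\mathbf u\in\mathcal U^T$, put $\tilde x_{n,0}=x_0$ and

$$\tilde x_{n,t+1}=\tilde f_n(\tilde x_{n,t},u_t),\qquad \tilde J_n^{\mathbf u}(x_0)=\sum_{t=0}^{T-1}\tilde\rho_n(\tilde x_{n,t},u_t).\tag{3}$$

## 3 The Voronoi Reinforcement Learning algorithm

Given $(x,u)$, choose, among the indices with $u^l=u$, the smallest one that minimizes $\|x-x^l\|$. The pairs $(x,u)$ that lead to the index $l$ form the Voronoi cell $V^l$. On this cell the model is $\tilde f_n=y^l$ and $\tilde\rho_n=r^l$.

Write $p_n(x,u)=x^l$ for $(x,u)\in V^l$. By (2), the model can be written as

$$\tilde f_n(x,u)=f\big(p_n(x,u),u\big),\qquad \tilde\rho_n(x,u)=\rho\big(p_n(x,u),u\big).\tag{4}$$

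### 3.1 Open-loop formulation

VRL returns a sequence $\tilde{\mathbf u}_n^*(x_0)$ that is optimal in the model:

$$\tilde{\mathbf u}_n^*(x_0)\in\arg\max_{\mathbf u\in\mathcal U^T}\tilde J_n^{\mathbf u}(x_0).\tag{5}$$

The analysis uses nothing else about how this sequence is computed, and ties may be broken arbitrarily.

Property (5) is part of the description of VRL in [4]. For completeness, here is the usual dynamic programming check. The algorithm computes

$$\tilde Q_1=\tilde\rho_n,\qquad \tilde Q_{k+1}(x,u)=\tilde\rho_n(x,u)+\max_{u'\in\mathcal U}\tilde Q_k\big(\tilde f_n(x,u),u'\big),$$

and successively picks $u_t$ maximizing $\tilde Q_{T-t}(\tilde x_{n,t},\cdot)$. Along any sequence of actions,

$$\tilde Q_{T-t}(\tilde x_{n,t},u_t)\ge\tilde\rho_n(\tilde x_{n,t},u_t)+\tilde Q_{T-t-1}(\tilde x_{n,t+1},u_{t+1}),\qquad 0\le t\le T-2.$$

Summing gives $\max_u\tilde Q_T(x_0,u)\ge\tilde Q_T(x_0,u_0)\ge\tilde J_n^{\mathbf u}(x_0)$. For the sequence picked by VRL, all these inequalities are equalities.

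## 4 Theoretical analysis of the VRL algorithm

**Assumption 4.1 (Continuity of $f$ and $\rho$)**
For each $u\in\mathcal U$, the functions $f(\cdot,u)$ and $\rho(\cdot,u)$ are continuous on $\mathcal X$.

This is implied by the Lipschitz assumption of [4].

**Definition 4.2 (Sparsity of $\mathcal F_n$)**
The sparsity is the largest radius of a cell:

$$\alpha_n=\max_{1\le l\le n}\ \sup_{(x,u)\in V^l}\|x-x^l\|=\sup_{(x,u)\in\mathcal X\times\mathcal U}\|x-p_n(x,u)\|.\tag{6}$$

### 4.1 Consistency of the open-loop VRL algorithm

**Theorem 4.3 (Consistency of VRL)**
*Let Assumption 4.1 hold, and let $(\mathcal F_n)_{n\ge n_0}$ be samples with $\alpha_n\to0$. For every $x_0\in\mathcal X$, the sequence $\tilde{\mathbf u}_n^*(x_0)$ is optimal for all sufficiently large $n$. In particular,*

$$\lim_{n\to\infty}J^{\tilde{\mathbf u}_n^*(x_0)}(x_0)=J^*(x_0).\tag{7}$$

Equation (7) for Lipschitz $f$ and $\rho$ is Theorem 4.4 of [4]. The proof has one preliminary step.

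**Lemma 4.4 (Convergence for a fixed sequence of actions)**
*Under the same hypotheses, $\tilde J_n^{\mathbf u}(x_0)\to J^{\mathbf u}(x_0)$ for every $\mathbf u\in\mathcal U^T$ and $x_0\in\mathcal X$.*

**Proof.** Let $z_{n,t}=p_n(\tilde x_{n,t},u_t)$ be the sampled state that the model uses at time $t$. For $0\le t<T$, as $n\to\infty$,

$$\tilde x_{n,t}\to x_t\quad\Longrightarrow\quad z_{n,t}\to x_t\quad\Longrightarrow\quad \tilde x_{n,t+1}=f(z_{n,t},u_t)\to x_{t+1}.$$

The first implication holds because $\|z_{n,t}-\tilde x_{n,t}\|\le\alpha_n$, and the second by (4) and the continuity of $f$. Since $\tilde x_{n,0}=x_0$, induction gives $z_{n,t}\to x_t$ for every $t<T$. By (4) and the continuity of $\rho$,

$$\tilde J_n^{\mathbf u}(x_0)=\sum_{t=0}^{T-1}\rho(z_{n,t},u_t)\ \longrightarrow\ \sum_{t=0}^{T-1}\rho(x_t,u_t)=J^{\mathbf u}(x_0).\qquad\blacksquare$$

**Proof of Theorem 4.3.** Let $\mathbf u^*$ be optimal. If $\mathbf u$ is not optimal, then $J^{\mathbf u}(x_0)<J^{\mathbf u^*}(x_0)$, so the lemma gives $\tilde J_n^{\mathbf u}(x_0)<\tilde J_n^{\mathbf u^*}(x_0)$ for all large $n$. By (5), VRL returns $\mathbf u$ for only finitely many $n$. Since $\mathcal U^T$ is finite, it returns an optimal sequence for all but finitely many $n$. ∎

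### 4.2 Relation to earlier proofs

**The original proof.** Lemma 4.4 has the same conclusion as Lemma 4.8 of [4]. There it rests on three further lemmas: uniform convergence of the model, and stability of uniform convergence under sums and under compositions. Identity (4) makes all three unnecessary, because limits are taken only inside the fixed functions $f$ and $\rho$. The last step of [4] also passes to the limit along a sequence of actions that varies with $n$ (its Equation 65). The proof above compares only two fixed sequences.

**Lipschitz error bounds.** I know of no later proof written specifically for VRL. The shortest alternative I know adapts the standard error propagation argument; see Bertsekas [2] for discretized dynamic programming, and Asadi, Misra and Littman [1, Theorems 1 and 2] for learned models. That route has four steps:

1. Bound the one-step model errors uniformly.
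2. Derive and solve a recursion for the state error.
3. Sum the reward errors into a bound valid for all $\mathbf u$.
4. Apply this bound to both the true and the approximate maximizer.

The proof above keeps an induction on time but needs none of these estimates. In exchange, it gives no rate and no explicit threshold for $n$. The theorem of [4] asserts neither.

Both earlier routes begin with a fact that can fail under Assumption 4.1, so the present proof is not an abbreviation of either. Take $\mathcal X=(0,1)$ and $f(x,u)=\frac12+\frac14\sin(1/x)$. For any sample, $\tilde f_n(\cdot,u)$ is constant on some interval $(0,\delta)$, where $f(\cdot,u)$ takes both values $\frac14$ and $\frac34$. Hence $\sup_x|\tilde f_n(x,u)-f(x,u)|\ge\frac14$ for every $n$. Theorem 4.3 still applies, for any continuous reward, whenever $\alpha_n\to0$.

**Origin of the ideas.** The ingredients have precedents:

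- Evaluating approximate models along convergent sequences of states is the classical idea of continuous convergence. It is used in stochastic control by Langen [9] and by Kara and Yüksel [7].
- The sampled transitions at the states $z_{n,t}$ form an artificial trajectory in the sense of Fonteneau, Murphy, Wehenkel and Ernst [6].
- Eventual exact optimality over a finite feasible set is a standard argument; see Kleywegt, Shapiro and Homem-de-Mello [8]. Conclusions of this kind were obtained for other batch mode algorithms, under Lipschitz assumptions, in [5] and [3].

The contribution here is to combine these ideas through (4) into a direct proof for VRL. No result of the cited works is used in that proof.
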